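# A Short Proof of the Threshold Theorem for Discrete-Time Epidemics over Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Azizan Ruhi, Ahn and Hassibi proved a threshold theorem for the mean-field SIS epidemic on a connected network, with infection probability $\beta\in(0,1]$, recovery probability $\delta\in(0,1)$ and largest adjacency eigenvalue $\lambda$. The epidemic dies out if $\beta\lambda<\delta$. If $\beta\lambda>\delta$, there is a unique nontrivial fixed point, and it attracts every nonzero initial state. We obtain existence, uniqueness and convergence together, at a geometric rate, from one inequality that the epidemic map preserves. The underlying lemma is a case of a theorem of Du, and we prove it in a few lines. It also gives the unique endemic fixed point of the SIRS and SIV models above their thresholds. We include short proofs of the nonlinear bound on the survival probability of the exact SIS chain, and of $O(\log n)$ mixing for the exact chains when $\beta\lambda/\delta$ is at most a constant less than one and the other rates are fixed and nondegenerate.

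## 1 Introduction

Spectral thresholds for epidemics in structured populations go back to Lajmanovich and Yorke [2]. Wang et al. [3] identified the threshold of a discrete-time mean-field model, and Ganesh et al. [4] proved fast extinction below the threshold for the exact continuous-time process. Azizan Ruhi, Ahn and Hassibi [1] determined the global behavior of the discrete-time mean-field SIS map. Their main result is the dichotomy stated in the abstract. Its substantial half, [1, Thms. 2.3 and 2.4], concerns the regime above the threshold.

The usual proof of such a result has three stages. One constructs a positive fixed point. One then excludes a second by examining the coordinate where the ratio of the two is extremal, which requires a strict form of concavity. Finally, one traps each orbit between monotone orbits and identifies their limits by continuity. This method belongs to the theory of monotone sublinear maps [5], [6]. It is used in [1] and, for continuous-time equilibria, in [7] and the recent [8, Thm. 1]. Other routes use a Lyapunov function once the fixed point is known, as [9] does for a related map, or the extinction theory of multitype branching processes [10, Ch. II].

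We replace the three stages by one. Let $u_t$ be an orbit started near zero along the Perron vector, and let $w_t$ be the orbit started from full infection. For small $\alpha>0$,
$$u_{t+1}\succeq(1-\alpha)u_t+\alpha w_t$$
holds at $t=0$. Applying the map to this inequality reproduces it at time $t+1$. So the lower orbit covers a fraction $\alpha$ of the remaining gap at every step. This needs no previously constructed fixed point, no extremal coordinate, no strict concavity and no continuity argument.

The closest earlier result is Du's theorem on increasing concave operators [11], [12, Thm. 7.1.3], which contains the statement of our Lemma 2.2. Its usual proof, as we recall it, derives a recursion for the best constant comparing $u_t-u_0$ with $w_t-u_0$. The inequality above streamlines that idea by keeping the constant fixed. We do not use Du's theorem, or any result of [1].

The contributions are the following.

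1. We give a one-stage proof of the SIS theorem, which also yields a geometric rate.
2. We derive uniqueness under the abstract hypotheses of [1, Thm. 2.3] from the same lemma, by replacing a curve with one of its chords. The endemic fixed points of the SIRS and SIV models need only a substitution.
3. We derive the survival bound [1, Prop. 2.10] from one further use of the same concavity.

For mixing times we use the known first-moment argument [4], [13].

Section 2 treats SIS epidemics, Section 3 treats SIRS and SIV epidemics together, and Section 4 concludes. The equations defining the models are boxed, and the proofs are in the appendix.

## 2 SIS Epidemics

### 2.1 Model Description

Let $G$ be a connected undirected graph on $n\ge2$ nodes, with adjacency matrix $A$ and neighborhoods $N_i$. Put $\lambda=\lambda_{\max}(A)$ and let $\beta,\delta\in(0,1]$. We write $x\preceq y$ if $x_i\le y_i$ for all $i$, and $x\prec y$ if $x_i<y_i$ for all $i$. The all-ones vector is $1_n$.

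We use the Perron–Frobenius theorem in this form [14, Ch. 8]: an irreducible nonnegative matrix has an eigenvector $v\succ0$ whose eigenvalue is the spectral radius. Such a matrix is *primitive* if some power of it has only positive entries. A positive diagonal guarantees this.

#### 2.1.1 Linear and Nonlinear Models

The linear model is $x\mapsto Mx$, where $M=(m_{ij})=(1-\delta)I_n+\beta A$. Since $M$ is symmetric and nonnegative,
$$\rho:=\|M\|_2=1-\delta+\beta\lambda .$$
The nonlinear, or mean-field, model iterates the map $\Phi:[0,1]^n\to[0,1]^n$ given by
$$\boxed{\ \Phi_i(x)=1-\prod_{j=1}^n(1-m_{ij}x_j)\ }\tag{2.1}$$
This is [1, Eq. (2.6)] in product form.

#### 2.1.2 Exact Markov Chain Model

The state $\xi(t)\in\{0,1\}^n$ is the indicator of the infected nodes. Given $\xi(t)$, the nodes update independently, with
$$\boxed{\ \mathbb P(\xi_i(t+1)=1\mid \xi(t)=X)=\Phi_i(X)\ }\tag{2.2}$$

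### 2.2 Analysis of the Nonlinear Model

Call $F:[0,1]^n\to[0,1]^n$ *admissible* if, whenever $x\preceq y$ and $\alpha\in[0,1]$,
$$F(x)\preceq F(y),\qquad F\big((1-\alpha)x+\alpha y\big)\succeq(1-\alpha)F(x)+\alpha F(y).\tag{2.3}$$
Admissibility is preserved by averaging with the identity, and by applying a nondecreasing concave function $[0,1]\to[0,1]$ to each component.

**Lemma 2.1.** *For any matrix $M$ with entries in $[0,1]$, the map (2.1) is admissible, vanishes at the origin with Jacobian $M$, and satisfies $\Phi(x)\preceq Mx$.*

#### 2.2.1 Epidemic Extinction: $\beta\lambda/\delta<1$

Here $\rho<1$, so $0\preceq\Phi^t(x)\preceq M^tx\to0$ for every $x$. The origin is therefore the only fixed point and is globally stable. This half is argued as in [1].

#### 2.2.2 Epidemic Spread: $\beta\lambda/\delta>1$

***Existence, Uniqueness and Global Stability***

**Lemma 2.2.** *Let $F$ be admissible and let $F(u)\succ u$. There are a fixed point $x^*\succeq u$ and an $\alpha\in(0,1)$ such that*
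$$\|F^t(x)-x^*\|_\infty\le(1-\alpha)^t\qquad\text{for all } u\preceq x\preceq 1_n \text{ and } t\ge0 .$$

The main theorem follows by taking $u$ to be a small Perron vector.

**Theorem 2.3.** *Let $F$ be admissible, with $F(0)=0$. Suppose that $F$ is differentiable at the origin, and that its Jacobian $J$ there is nonnegative and irreducible with spectral radius greater than $1$.*

*(i) $F$ has exactly one nonzero fixed point $x^*$, and $x^*\succ0$.*

*(ii) If $J$ is primitive, then $F^t(x)\to x^*$ geometrically for every $x\ne0$.*

*In particular, if $\beta\lambda/\delta>1$, the SIS map $\Phi$ has a unique nontrivial fixed point. If also $\delta<1$, this point attracts every nonzero initial state.*

For $\delta<1$ the point is also Lyapunov stable. Indeed, $\Phi$ is continuous and $x^*\succeq\Phi(u)\succ u$, so Lemma 2.2 gives uniform convergence on a neighborhood of $x^*$ in the cube.

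The restriction $\delta<1$ is implicit in [1], through condition (f) below, and it cannot simply be dropped. If $\delta=1$ and $G$ is bipartite, an infection started on one side alternates between the two sides forever.

***The Abstract Fixed Point Equation***

In [1], existence and uniqueness are stated for a general twice differentiable map $\Xi:[0,1]^n\to[0,1]^n$ and a general function $\omega$ on $[0,1]$, subject to these conditions:

- (a) $\Xi(0)=0$, and the Jacobian of $\Xi$ at the origin is $\beta A$.
- (b) $\partial_j\Xi_i>0$ for $j\in N_i$, and $\partial_j\Xi_i=0$ otherwise.
- (c) $\partial_j\partial_k\Xi_i\le0$ for all $i,j,k$.
- (d) $\omega(0)=0$ and $\omega(1)\ge1$.
- (e) $\omega'(0)=\delta$, and $\omega'>0$ on $(0,1)$.
- (f) $\omega(s)/s$ is strictly increasing.

As is tacit there, $\omega$ is taken to be continuous up to $s=1$, where the value $+\infty$ is allowed.

**Theorem 2.4.** *Under (a)–(f), if $\beta\lambda/\delta>1$, the system $\Xi_i(x)=\omega(x_i)$, $1\le i\le n$, has exactly one nonzero solution in $[0,1]^n$.*

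Outside this theorem and its proof, $\Xi$ denotes the particular map
$$\Xi_i(x)=1-\prod_{j\in N_i}(1-\beta x_j).$$
Lemma 2.1 applies to it, with the matrix $\beta A$.

### 2.3 Analysis of the Exact Markov Chain

Let $p(t)=\mathbb E\,\xi(t)$ be the vector of infection probabilities. The mixing time $t_{mix}(\epsilon)$ is the first time at which the law of the chain is within $\epsilon$ of the stationary law in total variation, for every initial law.

**Theorem 2.5.** *For every initial law, $p(t+1)\preceq Mp(t)$ and $\mathbb P(\xi(t)\ne0)\le n\rho^t$. If $\beta\lambda/\delta<1$, then*
$$t_{mix}(\epsilon)\le\left\lceil\frac{\log(n/\epsilon)}{\log(1/\rho)}\right\rceil .$$

As in [1], this is $O(\log n)$ when $\rho$ stays bounded away from $1$. The bound on $p_i(t+1)$ is an equality if at most one node of $N_i\cup\{i\}$ is infected almost surely. So when the marginals of these nodes sum to at most $1$, no better bound in terms of marginals exists.

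**Proposition 2.6.** *On either side of the threshold, for every state $X$ and time $t$,*
$$\mathbb P(\xi(t)\ne0\mid\xi(0)=X)\le1-\prod_{i:X_i=1}\big(1-\Phi^t_i(1_n)\big).$$

### 2.4 Generalized Contact Model

Let $M$ in (2.1) be any matrix with entries in $[0,1]$. By Lemma 2.1, all orbits tend to zero if its spectral radius is less than $1$. If the spectral radius exceeds $1$, Theorem 2.3 gives a unique nontrivial fixed point for irreducible $M$, and convergence to it from every nonzero state for primitive $M$. The proof of Theorem 2.5 gives $\mathbb P(\xi(t)\ne0)\le n\|M\|_2^t$. Proposition 2.6 holds with the map built from $M^T$ on its right side.

### 2.5 Immune-Admitting Model

If a node cannot be reinfected during the step in which it recovers, $\Phi$ is replaced, in both the map and the chain, by
$$\boxed{\ \widetilde\Phi_i(x)=(1-\delta)x_i+(1-x_i)\,\Xi_i(x)\ }\tag{2.4}$$
Since $\widetilde\Phi(x)\preceq Mx$, Section 2.2.1 and Theorem 2.5 hold unchanged. The fixed points of $\widetilde\Phi$ are those of the admissible map $F_i=\Xi_i/(\delta+\Xi_i)$, whose Jacobian at the origin is $(\beta/\delta)A$. By Theorem 2.3(i), exactly one of them is nontrivial when $\beta\lambda/\delta>1$. It need not be stable [1, Sec. 2.5].

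## 3 SIRS and SIV Epidemics

### 3.1 Model Description

Each node is now susceptible ($S$), infected ($I$) or recovered ($R$). Let $\gamma,\theta\in[0,1]$ be the probabilities of immunity loss and of vaccination. We assume the nondegeneracy condition $0<\gamma+\theta<2$, without which even the infection-free chain does not mix.

Let $X$ be the indicator of the infected nodes. The nodes update independently, with the transition probabilities
$$\boxed{\begin{array}{ll}S\to I:\ \kappa\,\Xi_i(X), & S\to S:\ (1-\theta)(1-\Xi_i(X)),\\ I\to R:\ \delta, & R\to S:\ \gamma .\end{array}}\tag{3.1}$$
The remaining probability goes to $S\to R$, $I\to I$ and $R\to R$. This covers three models of [1]:

- SIRS has $\theta=0$ and $\kappa=1$.
- Infection-dominant SIV has $\kappa=1$.
- Vaccination-dominant SIV has $\kappa=1-\theta$.

The mean-field model tracks the probabilities $x_i$ of being infected and $s_i$ of being susceptible, with $x_i,s_i\ge0$ and $x_i+s_i\le1$:
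$$\boxed{\begin{aligned}x_i'&=(1-\delta)x_i+\kappa s_i\,\Xi_i(x),\\ s_i'&=\gamma+(1-\gamma-\theta)s_i-\gamma x_i-(1-\theta)s_i\,\Xi_i(x).\end{aligned}}\tag{3.2}$$
Its only disease-free fixed point has $x=0$ and $s_i=\bar s:=\gamma/(\gamma+\theta)$. Put
$$M_\kappa=(1-\delta)I_n+\kappa\beta A,\qquad\rho_\kappa=1-\delta+\kappa\beta\lambda,\qquad\sigma=|1-\gamma-\theta|<1 .$$

### 3.2 Analysis of the Nonlinear Model

**Theorem 3.1.** *The disease-free fixed point of (3.2) is locally stable if $\kappa\bar s\beta\lambda/\delta<1$, and globally stable if $\kappa\beta\lambda/\delta<1$. If $\kappa\bar s\beta\lambda/\delta>1$, there is exactly one other fixed point.*

As in [1], the second fixed point is not claimed to be stable in general.

### 3.3 Analysis of the Exact Markov Chain

Let $\pi$ be the stationary law under which the nodes are independent, each susceptible with probability $\bar s$ and otherwise recovered.

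**Theorem 3.2.** *From every initial law, the total variation distance to $\pi$ at time $2t$ is at most $n(\rho_\kappa^t+\sigma^t)$. Hence, if $\kappa\beta\lambda/\delta<1$, the mixing time is $O(\log n)$, with a constant depending only on $\rho_\kappa$, $\sigma$ and $\epsilon$.*

## 4 Summary and Conclusions

Above the threshold, the SIS map shrinks a nested family of boxes at a geometric rate. This gives the endemic state, its uniqueness and its global stability at once. The results correspond to those of [1] as follows.

| Result | In [1] | Here |
|---|---|---|
| SIS endemic state and its global stability | Thms. 2.3, 2.4 | Thm. 2.3 |
| Abstract fixed point equation | Thm. 2.3 | Thm. 2.4 |
| SIS linear bound and mixing | Prop. 2.5, Thm. 2.6 | Thm. 2.5 |
| Nonlinear survival bound | Prop. 2.10 | Prop. 2.6 |
| SIRS and SIV fixed points | Props. 3.1, 4.1, 4.4; Thms. 3.2, 4.2, 4.5 | Thm. 3.1 |
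| SIRS and SIV mixing | Thms. 3.3, 4.3, 4.6 | Thm. 3.2 |

We have not revisited the local stability results for random graphs, whose proofs [1] cites from elsewhere.

## Appendix

**Proof of Lemma 2.1.** Let $x\preceq y$. Along the segment from $x$ to $y$, each factor in (2.1) is nonnegative, affine and nonincreasing. By the product rule, their product has first derivative $\le0$ and second derivative $\ge0$. This is (2.3). Expanding the product gives $\Phi(x)=Mx+O(\|x\|^2)$, and $\Phi(x)\preceq Mx$ is the union bound. ∎

**Proof of Lemma 2.2.** Put $u_t=F^t(u)$ and $w_t=F^t(1_n)$. By monotonicity, $u_t\preceq u_{t+1}\preceq w_{t+1}\preceq w_t$. Since $u_1\succ u_0$, we can choose $\alpha\in(0,1)$ so that
$$u_{t+1}\succeq(1-\alpha)u_t+\alpha w_t\tag{A.1}$$
holds at $t=0$. Applying $F$ and using (2.3) turns (A.1) at time $t$ into (A.1) at time $t+1$. So it holds for all $t$, and
$$w_{t+1}-u_{t+1}\preceq w_t-u_{t+1}\preceq(1-\alpha)(w_t-u_t).$$
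The nested boxes $[u_t,w_t]$ thus have sides at most $(1-\alpha)^t$, and they share exactly one point $x^*$. Since $F$ maps each box into the next, $F(x^*)=x^*$. For the same reason, if $x\in[u,1_n]$, then $F^t(x)$ lies in $[u_t,w_t]$ together with $x^*$. ∎

**Proof of Theorem 2.3.** Suppose first that some power $J^k$ has only positive entries, and let $x\ne0$. For small $\varepsilon>0$,
$$F^k(x)\succeq F^k(\varepsilon x)=\varepsilon J^kx+o(\varepsilon)\succ0 .$$
Let $v\succ0$ be a Perron vector of $J$, so that $Jv\succ v$. A small positive multiple $u$ of $v$ satisfies $F(u)\succ u$ and $u\preceq F^k(x)$. By Lemma 2.2, $F^t(x)$ and $F^t(1_n)$ converge geometrically to the same fixed point $x^*\succ0$. Being the limit of $F^t(1_n)$, this point does not depend on $x$. It attracts every nonzero point, so it is the only nonzero fixed point.

If $J$ is only irreducible, apply this to $x\mapsto\frac12(x+F(x))$. That map has the same fixed points as $F$, and its Jacobian $\frac12(I_n+J)$ is primitive with spectral radius greater than $1$.

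For $F=\Phi$, Lemma 2.1 gives $J=M$. This matrix is irreducible, has spectral radius $\rho>1$, and has positive diagonal when $\delta<1$. ∎

**Proof of Theorem 2.4.** The solutions are the fixed points of the continuous order-preserving map $H_i=\omega^{-1}\circ\Xi_i$ of the cube. If $v$ is a Perron vector of $A$, then $H(\varepsilon v)=(\beta\lambda/\delta)\varepsilon v+o(\varepsilon)\succeq\varepsilon v$ for small $\varepsilon>0$. The orbit of $\varepsilon v$ therefore increases to a nonzero solution.

Let $x$ and $y$ be nonzero solutions. By (b), every neighbor of a positive coordinate is positive, so $x,y\succ0$. Let $\ell_i$ be the affine function taking $\omega(x_i)$ to $x_i$ and $\omega(y_i)$ to $y_i$, chosen constant if $x_i=y_i$. It is nondecreasing, and $\ell_i(0)>0$. This is clear in the constant case, and otherwise (f) gives
$$\ell_i(0)=\frac{x_i\,\omega(y_i)-y_i\,\omega(x_i)}{\omega(y_i)-\omega(x_i)}>0 .$$
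By (b) and (c), $\Xi$ is admissible, and hence so is $F_i=\min\{1,\ell_i\circ\Xi_i\}$. This map fixes both $x$ and $y$, and $F(0)\succ0$. Lemma 2.2 with $u=0$ gives $x=y$. ∎

**Proof of Theorem 2.5.** By (2.2) and Lemma 2.1, $p(t+1)=\mathbb E\,\Phi(\xi(t))\preceq Mp(t)$. Hence
$$\mathbb P(\xi(t)\ne0)\le1_n^Tp(t)\le1_n^TM^t1_n\le n\rho^t.\tag{A.2}$$
The left side equals the total variation distance to the stationary point mass at $0$. ∎

**Proof of Proposition 2.6.** We use the test functions of [1, Lemma 2.9], namely $g_r(X)=\prod_i(1-r_iX_i)$ for $r\in[0,1]^n$. Applying (2.3) between $0$ and $X$ gives $\Phi_i(r_iX)\ge r_i\Phi_i(X)$. Therefore
$$\begin{aligned}\mathbb E\big[g_r(\xi(t+1))\mid\xi(t)=X\big]&=\prod_i\big(1-r_i\Phi_i(X)\big)\\&\ge\prod_{i,j}(1-r_im_{ij}X_j)=g_{\Phi(r)}(X).\end{aligned}$$
In the last step we multiplied over $i$ first, using $X_j\in\{0,1\}$ and $M=M^T$. Iterating from $r=1_n$ gives
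$$\mathbb P(\xi(t)=0\mid\xi(0)=X)=\mathbb E[g_{1_n}(\xi(t))\mid\xi(0)=X]\ge g_{\Phi^t(1_n)}(X).\qquad∎$$

**Proof of Theorem 3.1.** The Jacobian at the disease-free point is block triangular, with diagonal blocks $(1-\delta)I_n+\kappa\bar s\beta A$ and $(1-\gamma-\theta)I_n$. Its spectral radius is less than $1$ if $\kappa\bar s\beta\lambda<\delta$, which gives local stability.

If $\kappa\beta\lambda<\delta$, then $x'\preceq M_\kappa x$ forces $x\to0$. The bound $|s_i'-\bar s|\le\sigma|s_i-\bar s|+x_i+\Xi_i(x)$ then forces $s_i\to\bar s$.

Now let $\kappa\bar s\beta\lambda>\delta$, so that $\gamma,\kappa>0$. We eliminate $s$, much as in the continuous-time reduction [8, Lemma 3]. The fixed point equations are
$$\delta x_i=\kappa s_i\Xi_i(x),\qquad(\gamma+\theta)s_i+\gamma x_i+(1-\theta)s_i\Xi_i(x)=\gamma .$$
For nonnegative solutions, the second equation already implies $x_i+s_i\le1$. With $c=1-\theta+\gamma\kappa/\delta$, the equations are equivalent to
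$$s_i=\frac{\gamma}{\gamma+\theta+c\,\Xi_i(x)},\qquad x_i=h(\Xi_i(x)),\qquad\text{where } h(z)=\frac{(\gamma\kappa/\delta)\,z}{\gamma+\theta+cz}.$$
The function $h$ is increasing and concave, vanishes at $0$, and maps $[0,1]$ into itself. So $F_i=h\circ\Xi_i$ is admissible, with Jacobian $(\kappa\bar s\beta/\delta)A$ at the origin. Theorem 2.3(i) applies. ∎

**Proof of Theorem 3.2.** Given the current state, node $i$ is infected at the next step with probability at most $(M_\kappa X)_i$. As in (A.2), some node is infected at time $t$ with probability at most $n\rho_\kappa^t$.

From a state with no infection, the nodes evolve as independent two-state chains with second eigenvalue $1-\gamma-\theta$. After $t$ further steps, each is within $\sigma^t$ of its stationary law in total variation. Their product is then within $n\sigma^t$ of $\pi$. Adding the two errors gives the bound. ∎
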